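# Sparse bridge estimation without loss of risk: minimaxity and the oracle property with a diverging number of parameters

Claude

*Autonomous unpublished manuscript*

Selection consistent versions of the Bridge estimator are meant to add sparsity at no cost in prediction. With a fixed number of parameters this is impossible, since every selection consistent estimator has unbounded maximal risk. We show that the obstruction disappears when the number of parameters diverges, and we locate the point where it does. The model is Gaussian linear regression with known variance.

Suppose that the design is well conditioned, at least $m$ of the $p$ coefficients vanish, and the others have standardized size at least $t\ge C(\log p)^{1/2}$. If $m\to\infty$ and $m\log t\ge(1+\epsilon)\log p$, then some estimator is exactly minimax and equals the oracle estimator with probability tending to one. The first condition is necessary, and the constant 1 in the second is sharp.

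For arbitrary designs, we turn any variable selector into an estimator whose risk never exceeds that of the Bridge estimator by more than an exponentially small term. It equals the oracle Bridge estimator asymptotically if the selector is consistent and deleting the irrelevant variables gains enough. Finally, for $p$ much larger than the sample size, a single estimator is exactly minimax, satisfies a sparsity oracle inequality and has the oracle property.

AMS 2000 subject classifications: Primary 62J07, 62C20; secondary 62J05.

Keywords and phrases: Bridge, Diverging number of parameters, Hardy inequality, Hodges phenomenon, Minimaxity, Oracle property.

## 1. INTRODUCTION

We work with the linear regression model

$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma_0^2I_n),$$

where $X$ is a fixed $n\times p$ matrix of rank $r$. The variance is known, and we set $\sigma_0=1$. Let $S^*$ be the support of $\beta^*$ and $q=|S^*|$. For $\nu\ge1$, $\gamma\ge0$ and $S\subset\{1,\dots,p\}$, fix a measurable choice of

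$$\hat\beta^{\gamma}_S\in\arg\min_{\operatorname{supp}\beta\subset S}\Big\{\|y-X\beta\|^2/2n+\gamma\|\beta\|_\nu^\nu\Big\}.\tag{1}$$

The full index set gives the Bridge estimator $\hat\beta^{B,\gamma}$ [7], which includes the Lasso, Ridge and least squares estimators. The set $S^*$ gives the oracle Bridge estimator $\hat\beta^{oB,\gamma}$, and $\hat\beta^o=\hat\beta^{oB,0}$ is the oracle least squares estimator. An estimator has the *oracle property* if it equals the relevant oracle estimator with probability tending to one.

We measure accuracy by the prediction risk

$$R(\hat\beta)=E\|X(\hat\beta-\beta^*)\|^2 .$$

Least squares has constant risk $r$, which is the minimax value. Hence an estimator is *minimax* exactly when it is nowhere worse than least squares.

The oracle property is known for many penalized estimators [5, 6, 26]. Kwon, Kim and Choi [10] sought a selection consistent estimator that keeps the predictive merits of the Bridge. They introduced the sparse Bridge estimator and proved that it equals $\hat\beta^{oB,\gamma}$ asymptotically when all nonzero coefficients are large compared with a threshold $\lambda$. Related combinations of selection and shrinkage appear in [11, 24].

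Such results leave open whether those merits survive at other parameter values. For the sparse Bridge estimator they do not. Take $\nu=1$, $X'X=nI$ and $\beta_j^*=\lambda/2$ for all $j$. Its risk is then at least $(1-o(1))pn\lambda^2/4$, whereas the Lasso has risk at most $p(1+n\gamma^2)$ everywhere. The ratio diverges under the conditions of [10].

For fixed $p$ there is no remedy. Leeb and Pötscher [12] proved that every selection consistent estimator has maximal risk tending to infinity, like Hodges' estimator. Yang [22] proved a corresponding result for model selection criteria. The inflation can be reduced to a factor $\log\log n$ [21], but it cannot be removed.

Stein estimation offers partial answers when $p$ is large. The positive-part James–Stein estimator is minimax and chooses between the full model and one given submodel [17]. The multiple shrinkage estimators of George [8] are minimax and adapt to many submodels, but they have no exact zeros. For orthonormal designs, Zhou and Hwang [25] and Maruyama [14] found minimax estimators with exact zeros. Their thresholds decrease with a norm of the data, so one very large coefficient removes the sparsity. We know of no earlier estimator that selects among individual variables, has the oracle property and is minimax, even for orthonormal designs.

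In this paper we construct such estimators and find the sharp threshold for their existence. Deleting $m$ irrelevant variables saves about $m$ units of risk. This saving lets the weight on a sparse fit decay exponentially as the evidence for it weakens. Cutting the weight off leaves a very small excess risk, located near subspaces of codimension at least three, and a superharmonic correction absorbs it. The amount that can be absorbed is governed by a Hardy inequality, which produces the threshold.

Section 2 defines the basic estimator, and Section 3 states the results. Section 4 gives two examples and Section 5 concludes. All proofs are in the Appendix.

## 2. GUARDED BRIDGE ESTIMATION

### 2.1 Definition

By sufficiency, we replace $y$ by its projection onto the column space of $X$, which we identify with $\mathbb R^r$. Thus $y=\mu+z$, where $\mu=X\beta^*$ and $z\sim N(0,I_r)$. Let $V_S$ be the span of the columns in $S$, let $P_S$ be the projection onto $V_S$, and put $Q_S=I-P_S$.

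A *selector* $\hat S(y)$ is any measurable, possibly randomized, choice of a subset. The support of the sparse Bridge estimator is an example. Rules that also use the discarded residual, such as cross-validation, count as randomized selectors.

Assume that $r\ge16$, and choose tuning parameters

$$r^{-1/2}\le\eta\le r^{-1/4},\qquad 1\le\ell\le r^{1/2},\qquad \kappa=\ell/\eta .\tag{2}$$

The candidate family $\mathcal S$ consists of all $S$ with $|S|\le p-8$ if $r=p$, and of all $S$ with $|S|\le r/2$ if $r<p$.

Fix $\gamma_0,\gamma\ge0$, which may be equal. Put $b(y)=X\hat\beta^{B,\gamma_0}$, $a_S(y)=X\hat\beta_S^\gamma$ and $D_S=a_S-b$. With an independent $w\sim N(0,I_r)$, define

$$
\begin{aligned}
\pi_S(y)&=\mathbf P\{\hat S(y+\eta w)=S\mid y\},&\quad d_S(y)&=E\{w'D_S(y+\eta w)\mid y\}/\eta,\\
G_S(y)&=\|y-b\|^2-\|y-a_S\|^2-2d_S,&\quad W_S(y)&=r^{1/2}+\|y-b\|+\|y-a_S\|.
\end{aligned}
$$

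Here $\pi_S$ measures the stability of the selection, in the spirit of [2, 15]. The quantity $G_S$ estimates the gain from replacing $b$ by $a_S$, with degrees of freedom computed by perturbation as in [23]. Set

$$H_S=\ell\max\Big\{0,\;3-4\pi_S,\;2-\frac{G_S}{60\kappa W_S}\Big\},\qquad \Psi(x)=\frac{(e^{-x}-e^{-\ell})_+}{1-e^{-\ell}},\tag{3}$$

and let $\psi_S=\Psi(H_S)$ and $\psi=\sum_{S\in\mathcal S}\psi_S$. The *guarded Bridge estimator* is

$$\hat\beta^{gB}=\hat\beta^{B,\gamma_0}+\sum_{S\in\mathcal S}\psi_S^2\,\big(\hat\beta_S^\gamma-\hat\beta^{B,\gamma_0}\big).\tag{4}$$

It has the following features.

- At most one $\psi_S$ is positive, because $\psi_S>0$ requires $\pi_S>1/2$.
- If $\pi_S\ge3/4$ and $G_S\ge120\kappa W_S$, it is exactly the sparse estimator $\hat\beta_S^\gamma$.
- If no model is both stable and profitable, it is the original Bridge estimator.

When $\gamma_0=0$, we add a small correction. Choose subspaces $E_1,\dots,E_J$ of a common codimension $k\ge8$, with $J\le p^k$, such that each $V_S$ with $S\in\mathcal S$ lies in one of them. If $r=p$, take $k=8$ and the spaces $V_S$ with $|S|=p-8$. If $r<p$, take $k=\lceil r/2\rceil$ and the spaces $V_S$ with $|S|=\lfloor r/2\rfloor$, enlarged to that dimension if necessary. Define

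$$u(y)=\sum_{i=1}^J\{2r+\operatorname{dist}(y,E_i)^2\}^{-k/4},\qquad \hat\beta^{mB}=\hat\beta^{gB}+\frac{(1-\psi)^2}{49r^2}X^+\nabla\log u,\tag{5}$$

where $X^+$ is the Moore–Penrose inverse. The correction vanishes when $\psi=1$.

### 2.2 Computation

Only the model selected by a majority of the perturbed responses can contribute to (4). Each draw of $w$ therefore costs one run of the selector and two convex fits. Our theorems concern the exact Gaussian averages.

The sum in (5) has polynomially many terms when $r=p$, but not in general. Omitting the correction costs only the remainder in Theorem 3.1(a).

## 3. THEORETICAL PROPERTIES

All quantities other than the stated constants may depend on $n$. We use two conditions.

(*A*1) The eigenvalues of $\Sigma=X'X/n$ lie in $[\rho_0,\tau_0]$ for constants $0<\rho_0\le\tau_0<\infty$.

(*A*2) $q\log p\le r/1000$, and $\|Q_SX\beta^*\|^2\ge128\,|S^*\setminus S|\log p$ whenever $|S|\le4q$.

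Condition (*A*1) is the design condition of [10], and it is used only in Theorem 3.2. Condition (*A*2) is a separation condition of the kind used for best subset selection [18], and it is used only in Theorem 3.3(c).

### 3.1 Risk and oracle property of the guarded Bridge estimator

Write $R^B=R(\hat\beta^{B,\gamma_0})$ and $R^{oB}=R(\hat\beta^{oB,\gamma})$.

**Theorem 3.1.** *Assume (2). The following hold for every design of rank $r\ge16$, every selector and every $\nu\ge1$.*

(a) *For all $\beta^*\in\mathbb R^p$,*
$$R(\hat\beta^{gB})\le R^B+800\,\kappa e^{-2\ell}(r+R^B)^{1/2}.$$

(b) *If $\gamma_0=0$ and $\ell\ge6\log p$, then $R(\hat\beta^{mB})\le r$ for all $\beta^*\in\mathbb R^p$.*

(c) *If $S^*\in\mathcal S$ and $R^{oB}<R^B$, then*
$$\mathbf P(\hat\beta^{gB}\ne\hat\beta^{oB,\gamma})\le4\,\mathbf P(\hat S\ne S^*)+2\eta^2r^{1/2}+\frac{500\,\kappa\,(r+R^B)^{1/2}}{R^B-R^{oB}} .$$
*The same bound holds for $\hat\beta^{mB}$ when $\gamma_0=0$.*

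For example, take $\eta=r^{-0.3}$ and $\ell=r^{0.1}$, and let $r\to\infty$. The factor $\kappa e^{-2\ell}$ in (a) then decays faster than any power of $r$. Any consistent selector yields the oracle property, provided that

$$\frac{R^B-R^{oB}}{r^{0.4}(r+R^B)^{1/2}}\to\infty .\tag{6}$$

No signal strength is required beyond what the selector itself needs. When $\gamma_0=\gamma=0$, the numerator of (6) is at least $r-q$.

**Remark 1.** The remainder in (a) cannot be removed in general, because the Ridge fit is a unique proper Bayes rule. Some comparison of $R^{oB}$ with $R^B$ is also unavoidable in (c). If $R^{oB}\to\infty$, the loss of the oracle Bridge estimator concentrates at its mean. Every estimator with the oracle property then has risk at least $(1-o(1))R^{oB}$.

### 3.2 The sharp threshold

We next ask how many irrelevant variables are needed. For $1\le m\le p$, let $\Theta(m,t)$ be the set of vectors with at least $m$ zero entries whose nonzero entries satisfy $n^{1/2}|\beta_j|\ge t$. The following is our main result.

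**Theorem 3.2.** *Assume (A1), $p\to\infty$ and $t\ge16(\log p/\rho_0)^{1/2}$.*

(a) (Existence) *Suppose that*
$$m\to\infty\qquad\text{and}\qquad\liminf\frac{m\log t}{\log p}>1 .$$
*Then there are estimators $\hat\beta$ such that $R(\hat\beta)\le p$ for every $n$ and every $\beta^*\in\mathbb R^p$, and*
$$\inf_{\beta^*\in\Theta(m,t)}\mathbf P(\hat\beta=\hat\beta^o)\to1 .$$

(b) (Necessity) *Suppose that $\hat\beta$ is minimax and $\inf_{\beta^*\in\Theta(m,t)}\mathbf P(\operatorname{supp}\hat\beta=S^*)\to1$. Then*
$$m\to\infty\qquad\text{and}\qquad\liminf\frac{m\log t}{\log p}\ge1 .$$

The signal condition of [10] implies $t\ge p^{1/2}$ eventually. In that regime, **the oracle property is compatible with minimaxity if and only if the number of irrelevant variables diverges**, however slowly. For signals of the minimal order $t\asymp(\log p)^{1/2}$, the critical number of irrelevant variables is

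$$m\sim\frac{2\log p}{\log\log p}.$$

**Remark 2.** The threshold compares two quantities. Switching between the sparse and full fits leaves an excess risk of roughly $t^{-m}$. When $t=p^{o(1)}$, the Stein effect can absorb an excess of roughly $1/p$. The link between risk improvement and inequalities for the Dirichlet form goes back to Brown [3]. Our radial weight resembles the rapidly decaying shrinkage rules of [4]; see also [14, Remark 2.1].

### 3.3 Adaptation when $p$ exceeds $n$

The minimax estimators above revert almost to least squares when the selection is in doubt. For sparse models we can do better by rounding the multiple shrinkage estimator of [8].

For $|S|\le r/8$, put $e_S=\|Q_Sy\|$ and

$$u_S=p^{-10|S|}\exp\Big\{-\frac14\int_0^{e_S^2}\min\Big(1,\frac{3r}{2x}\Big)dx\Big\},\qquad \omega_S=u_S\Big/\sum_{|T|\le r/8}u_T .$$

Define the positive-part estimators and their mixture by

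$$\hat\beta_S^+=\hat\beta_S^0+\Big(1-\frac{3r}{2e_S^2}\Big)_+(\hat\beta^{B,0}-\hat\beta^0_S),\qquad \bar\beta=\sum_S\omega_S\hat\beta_S^+ .$$

Let $\chi_S$ be $\min\{200\omega_S-198,\ 12-10e_S/r^{1/2}\}$ clipped to $[0,1]$, and set

$$\hat\beta^{A}=\bar\beta+\sum_S\chi_S(\hat\beta_S^+-\bar\beta).$$

This estimator has no tuning parameter.

**Theorem 3.3.** *For every design of rank $r\ge16$, the following hold.*

(a) *$R(\hat\beta^A)\le r$ for all $\beta^*\in\mathbb R^p$.*

(b) *There is an absolute constant $C$ such that, for all $\beta^*\in\mathbb R^p$,*
$$R(\hat\beta^A)\le C\min_{T}\big\{\|Q_TX\beta^*\|^2+(|T|+1)\log p\big\}.$$

(c) *If (A2) holds and $r\to\infty$, then $\mathbf P(\hat\beta^A=\hat\beta^o)\to1$.*

Bounds of type (b) are known for exponential weights [13, 16], and the minimaxity of $\bar\beta$ follows the argument of [8]. The new point is that both survive a modification that has the oracle property.

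## 4. EXAMPLES

Both examples use $\eta=r^{-0.3}$, $\ell=r^{0.1}$ and $r=p\to\infty$.

### 4.1 The sparse Bridge estimator as selector

Take $\nu=1$ and assume the conditions of [10, Theorem 3.3]. The support of the sparse Bridge estimator is then a consistent selector. Suppose also that $n\gamma^2\to0$ and $\limsup q/p<1$.

The optimality conditions give $\|X(\hat\beta^{oB,\gamma}-\hat\beta^o)\|^2\le nq\gamma^2/\rho_0$, so $R^{oB}\le(1+o(1))q$. Hence (6) holds with $\gamma_0=0$, and $\hat\beta^{mB}$ agrees with the sparse Bridge estimator with probability tending to one. Yet $\hat\beta^{mB}$ has maximal risk $p$ for large $n$. For orthonormal designs, the maximal risk of the sparse Bridge estimator is of larger order than $p^2$.

### 4.2 Ridge shrinkage under strong collinearity

Let $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1'$ with $1/2\le\rho<1$, where $\rho$ may tend to one at any rate. Let $q=\lfloor p/3\rfloor$, and let all nonzero coefficients equal $c$, where $n(1-\rho)c^2=9\log p$. Thresholding least squares at $c/2$ is a consistent selector.

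Take $\nu=2$ and $2\gamma_0=2\gamma=K(1-\rho)$ for a constant $K>0$. Diagonalizing $\Sigma$ and its submatrix on $S^*$ gives

$$R^B\ge\frac{p-1}{(1+K)^2},\qquad R^{oB}\le1+\frac{q-1}{(1+K)^2}+9K^2\log p .$$

Hence (6) holds. The guarded estimator is never worse than Ridge, up to the remainder in Theorem 3.1(a), and it equals the oracle Ridge estimator asymptotically. Here the shrinkage matters: the oracle Ridge estimator improves on $\hat\beta^o$ by the asymptotic factor $(1+K)^2$.

## 5. CONCLUDING REMARK

The conflict between consistent selection and minimax prediction vanishes once there are enough irrelevant variables, and Theorem 3.2 says how many are enough. This statement concerns total prediction risk. The argument of [12] still applies to each single coefficient, so our results do not justify naive inference after selection.

We have assumed Gaussian errors with known variance, and the numerical constants are not tuned for practice. Condition (6) excludes baselines whose risk is already far below $r$, although Theorem 3.1(a) still holds for them. Unknown variance and the boundary case $m\log t\sim\log p$ remain open.

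## APPENDIX

Statements about derivatives hold almost everywhere, and $\Delta$ denotes the Laplacian. For Lipschitz $g$, Stein's formula [20] reads

$$E\|y+g(y)-\mu\|^2=r+E\,\mathcal D(g),\qquad\mathcal D(g)=2\operatorname{div}g+\|g\|^2 .$$

With $\zeta=1/(e^\ell-1)$, the function $\Psi$ in (3) satisfies

$$-\Psi'(x)=\Psi(x)+\zeta,\qquad\Psi(x)\le e^{-x}\qquad(0\le x<\ell).\tag{7}$$

The first lemma shows how a small local excess risk is absorbed.

**Lemma 1.** *Let $\psi:\mathbb R^r\to[0,1]$ be Lipschitz, let $U=\{\psi>0\}$, and let $g$ be a bounded vector field. Let $u>0$ be smooth with $-\Delta u\ge\theta u1_U$, where $0<\theta\le1/2$. Suppose that for some $s\in(0,1]$ and all $\mu$,*

$$E\|y+g-\mu\|^2-r+E\big\{\psi^2+s(2\|\nabla\psi\|+\|g\|)^2\big\}\le s\theta\,\mathbf P(y\in U).\tag{8}$$

*Then $y+g+s(1-\psi)^2\nabla\log u$ has risk at most $r$ for all $\mu$.*

*Proof.* Put $h=\nabla\log u$, so that $\operatorname{div}h=\Delta u/u-\|h\|^2$. For $\phi\in C_c^\infty$, integration by parts gives

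$$\int\phi^2\big(\|h\|^2+|\Delta u|/u\big)=2\int\phi\,h'\nabla\phi\le\frac12\int\phi^2\|h\|^2+2\int\|\nabla\phi\|^2 .$$

Let $\phi$ approach the square root of the density of $y$ through smooth cutoffs. By Fatou's lemma, $\|h\|^2$ and $\operatorname{div}h$ are integrable. Stein's identity therefore applies to $f=s(1-\psi)^2h$.

Adding $f$ changes the risk by $E\{2\operatorname{div}f+2g'f+\|f\|^2\}$. With $x=(1-\psi)\|h\|$, the integrand is at most

$$-2s\theta(1-\psi)^21_U+s\big\{-x^2+2x(2\|\nabla\psi\|+\|g\|)\big\},$$

and the expression in braces is at most $(2\|\nabla\psi\|+\|g\|)^2$. By (8), the new risk minus $r$ is at most

$$E\big[\{s\theta-\psi^2-2s\theta(1-\psi)^2\}1_U\big].$$

This is nonpositive, since $2s\theta\le1$ and $\psi^2+(1-\psi)^2\ge1/2$. □

**Proof of Theorem 3.1.** The fits $b$ and $a_S$ are proximal maps of convex functions. Hence $b$, $I-b$ and $2b-I$ are 1-Lipschitz, and likewise for $a_S$. So is $D_S=\{(2a_S-I)-(2b-I)\}/2$.

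Let $\tilde D_S(y)=E\{D_S(y+\eta w)\mid y\}$. This field is 1-Lipschitz, its divergence is $d_S$, and

$$\|D_S-\tilde D_S\|\le\eta r^{1/2},\qquad\|\tilde D_S\|\le W_S,\qquad|d_S|\le r,\qquad\|\nabla d_S\|\le r^{1/2}/\eta .$$

It follows that $\|\nabla G_S\|\le2W_S/\eta$, $|G_S|\le2W_S^2$ and $\|\nabla W_S\|\le2$. Thus $G_S/W_S$ is $(6/\eta)$-Lipschitz. As a Gaussian average of a $[0,1]$-valued function, $\pi_S$ is $1/(\eta\sqrt{2\pi})$-Lipschitz. Therefore $H_S$ is $2\kappa$-Lipschitz.

The open sets $U_S=\{H_S<\ell\}$ are disjoint. Let $U$ be their union, and write $G=G_S$ and $W=W_S$ on $U_S$. By (3) and (7),

$$G>60\kappa W\ \text{ on }U,\qquad\|\nabla\psi\|\le2\kappa(\psi+\zeta)1_U .\tag{9}$$

Put $g=\sum_S\psi_S^2D_S$. By convexity,

$$\|b+g-\mu\|^2-\|b-\mu\|^2\le\sum_S\psi_S^2\big\{\|y-a_S\|^2-\|y-b\|^2+2z'D_S\big\}.$$

Split $D_S=\tilde D_S+(D_S-\tilde D_S)$ and apply Stein's identity to $\psi_S^2\tilde D_S$. This gives

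$$R(\hat\beta^{gB})-R^B\le E\big[\{-\psi^2G+4\psi\|\nabla\psi\|W+2\eta r^{1/2}\psi^2\|z\|\}1_U\big].$$

Stein's identity also gives $E\psi^2\|z\|^2=rE\psi^2+2E\psi z'\nabla\psi$, and hence

$$E\psi^2\|z\|^2\le2rE\psi^2+4E\|\nabla\psi\|^2 .$$

Since $2r^{1/2}\|z\|\le r+\|z\|^2$, the term containing $\|z\|$ contributes at most $\eta E(3r\psi^2+4\|\nabla\psi\|^2)$.

By (2), we have $\eta r\le\kappa W$ and $\eta\kappa=\ell\le W$. By (9), the positive terms therefore contribute at most $(8+3+16)E\{\kappa W(\psi+\zeta)^21_U\}$. We conclude that

$$R(\hat\beta^{gB})-R^B\le E\big\{\kappa W(54\zeta^2-6\psi^2)1_U\big\}.\tag{10}$$

(a) On $U_S$ we have $G_S>0$, so

$$\|y-a_S\|^2\le\|y-b\|^2+2r,\qquad W\le3r^{1/2}+2\|y-b\|.\tag{11}$$

Hence $E(W1_U)\le5r^{1/2}+2(R^B)^{1/2}\le\{29(r+R^B)\}^{1/2}$. Since $\zeta\le1.6e^{-\ell}$, the claim follows from (10).

(b) Now $b=y$. By (11), every point of $U$ lies within $(2r)^{1/2}$ of some $E_i$, and $W\le3r^{1/2}$ on $U$.

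Let $f_i$ be the $i$th term of $u$ in (5). Direct differentiation gives

$$-\Delta f_i\ge\frac k2\Big(\frac k2-2\Big)f_i^{1+4/k}\ge8f_i^{1+4/k}.$$

By Jensen's inequality, $-\Delta u/u\ge8(u/J)^{4/k}$. On $U$ we have $u\ge(4r)^{-k/4}$. Since $J\le p^k$, it follows that $-\Delta u\ge\theta u1_U$ with $\theta=2/(rp^4)$.

Take $s=1/(49r^2)$. Since $\kappa\le r$, we have $2\|\nabla\psi\|+\|g\|\le7r(\psi+\zeta)1_U$. By (10), the left side of (8) is at most $164r^{3/2}\zeta^2\,\mathbf P(y\in U)$. Finally, $\zeta\le1/(p^6-1)$ and $p\ge r\ge16$ give $164r^{3/2}\zeta^2\le s\theta$. Lemma 1 applies.

(c) Put $S=S^*$ and $M=(r+R^B)^{1/2}$. Both estimators equal $\hat\beta^{oB,\gamma}$ when $H_S=0$.

The Kullback–Leibler divergence of the law of $y+\eta w$ from that of $y$ is at most $r\eta^4/4$. By the inequalities of Markov and Pinsker,

$$\mathbf P(\pi_S<3/4)\le4\,\mathbf P\{\hat S(y+\eta w)\ne S\}\le4\,\mathbf P(\hat S\ne S)+2\eta^2r^{1/2}.$$

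Next, write

$$G_S=\|b-\mu\|^2-\|a_S-\mu\|^2+2z'(D_S-\tilde D_S)+2(z'\tilde D_S-d_S).$$

If $F$ is a 1-Lipschitz function of $z$, the Gaussian Poincaré inequality and comparison with an independent copy give $E|F^2-EF^2|\le3(EF^2)^{1/2}$. So each of the first two terms has mean absolute deviation at most $3M$. The third term has mean absolute value at most $2\eta r\le2\kappa M$. For the fourth, the second-order Stein identity [1, 20] gives

$$E(z'\tilde D_S-d_S)^2=E\|\tilde D_S\|^2+E\operatorname{tr}\{(\nabla\tilde D_S)^2\}\le\{2(R^B)^{1/2}+r^{1/2}\}^2+r\le6M^2 .$$

Thus $E|G_S-(R^B-R^{oB})|\le13\kappa M$. Also $EW_S\le3r^{1/2}+2(R^B)^{1/2}\le4M$. By Markov's inequality,

$$\mathbf P(G_S<120\kappa W_S)\le\frac{(13+480)\kappa M}{R^B-R^{oB}}.$$

Adding the two probability bounds proves (c). □

For Theorem 3.2 we need a many-particle Hardy inequality; see [9] for other inequalities of this kind. Summing the three-dimensional inequality over all triples of coordinates would give a constant of order $p^2$, which would double the threshold.

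**Lemma 2.** *Let $p\ge3$, and let $A$ be the set of $x\in\mathbb R^p$ with at least three coordinates in $[-1,1]$. There is an absolute constant $C_0$ such that*

$$\int_A\phi^2\le C_0\,p\log p\int\|\nabla\phi\|^2\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^p).$$

*Proof.* Let $L\ge4$, and first let $\phi$ be a function on the plane. In polar coordinates, for $0<a\le\sqrt2$ and $L/2\le a'\le L$, the Cauchy–Schwarz inequality gives

$$\phi(a,\vartheta)^2\le2\phi(a',\vartheta)^2+2\log(L/a)\int_0^\infty|\partial_x\phi(x,\vartheta)|^2x\,dx .$$

Average over $a'$ with weight $a'\,da'$, and integrate against $a\,da\,d\vartheta$. This yields

$$\int_{[-1,1]^2}\phi^2\le C\log L\int_{\mathbb R^2}\|\nabla\phi\|^2+CL^{-2}\int_{[-L,L]^2}\phi^2 .\tag{12}$$

In three dimensions, Hölder's inequality and the Sobolev inequality $\|\phi\|_{L^6}\le C\|\nabla\phi\|_{L^2}$ give

$$\int_{[-L,L]^2\times[-1,1]}\phi^2\le CL^{4/3}\int_{\mathbb R^3}\|\nabla\phi\|^2 .\tag{13}$$

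In $\mathbb R^p$ we have

$$1_A\le\sum_{i<j}1\{|x_i|,|x_j|\le1\}\;1\{|x_k|\le1\text{ for some }k\ne i,j\}.$$

The last indicator does not involve $(x_i,x_j)$, so we may apply (12) in these two variables. Bound that indicator by one in the gradient term, and by $\sum_{k\ne i,j}1\{|x_k|\le1\}$ in the other term. Then (13) gives

$$\int_A\phi^2\le C\big(p\log L+p^2L^{-2/3}\big)\int\|\nabla\phi\|^2 .$$

Take $L=p^{3/2}$. □

**Proof of Theorem 3.2.** Here $r=p$. Let $v(y)=n^{1/2}X^+y$ be the standardized least squares estimator. The map $v$ is linear, and $v(z)$ has covariance $\Sigma^{-1}$.

(a) It suffices to treat large $n$, since least squares can be used for the remaining $n$. Choose $\delta\in(0,1/8]$ with $m\log t\ge(1+4\delta)\log p$. Decreasing $t$ enlarges $\Theta(m,t)$, so we may assume that

$$t=\max\big\{16(\log p/\rho_0)^{1/2},\ p^{(1+4\delta)/m}\big\}=p^{o(1)} .$$

*Step 1: the weights.* Put $\ell=(1/2+\delta)\log p$. For $m\le k\le p$, let $x_k=2(\log k/\rho_0)^{1/2}$ and $\bar k=\min(k,24\ell)$. Note that $\bar k\to\infty$ uniformly in $k$. Let $F_k$ be the continuous function that vanishes on $[0,1]$ and satisfies

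$$xF_k'(x)=\bar k/16\quad(1<x<2),\qquad xF_k'(x)=(1-\delta)\bar k/2\quad(x>2).$$

For each $S$ with $k=p-|S|\ge m$, define

$$N_S=\max\Big\{\frac{\|Q_Sy\|}{(3k/2)^{1/2}},\ \frac{\|v(Q_Sy)\|_\infty}{x_k}\Big\},\qquad H_S=F_k(N_S)+\ell\Big(3-\frac4t\min_{j\in S}|v_j(P_Sy)|\Big)_+ .$$

The last term is zero when $S$ is empty. With these new scores, let $\psi_S=\Psi(H_S)$, $\psi=\sum_S\psi_S$, $U_S=\{H_S<\ell\}$, $U=\bigcup_SU_S$ and

$$g=-\sum_S\psi_S^2\,Q_Sy .$$

We claim that $F_k(t/(4x_k))\ge\ell$. If $k\ge24\ell$, this holds because $t/(4x_k)\ge2$ and $F_k(2)=(3\ell/2)\log2$. If $k<24\ell$, then $\log x_k=o(\log t)$, and

$$F_k\Big(\frac t{4x_k}\Big)\ge\frac{(1-\delta)m}{2}\log\frac{t}{8x_k}\ge\frac{(1-\delta)(1+4\delta)-o(1)}{2}\log p\ge\ell .$$

On $U_S$ we therefore have $\|v(Q_Sy)\|_\infty<t/4$, and $|v_j(P_Sy)|>t/2$ for $j\in S$. Since $v_j(P_Sy)=0$ for $j\notin S$,

$$S=\{j:|v_j(y)|>t/4\}\qquad\text{on }U_S .\tag{14}$$

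In particular, the sets $U_S$ are disjoint.

*Step 2: the excess risk.* Work on $U_S$ and write $N=N_S$. The function $N$ is positively homogeneous in $Q_Sy$, and the second term of $H_S$ depends only on $P_Sy$. Hence $(Q_Sy)'\nabla H_S=NF_k'(N)$. By (7),

$$\mathcal D(g)=-2k\psi^2+4\psi(\psi+\zeta)NF_k'(N)+\|g\|^2,\qquad\|g\|^2\le\frac{3k}2\psi^2N^2e^{-2F_k(N)} .$$

There are two cases.

- If $N<2$, then $4NF_k'(N)\le k/4$ and $N^2e^{-2F_k(N)}\le1$.
- If $N>2$, then $4NF_k'(N)\le2(1-\delta)k$ and $N^2e^{-2F_k(N)}\le4\cdot2^{-\bar k/8}\le\delta/2$.

In both cases, $4\psi\zeta NF_k'(N)\le48\ell\psi\zeta\le\psi^2+576\ell^2\zeta^2$. Thus

$$\mathcal D(g)\le-(\delta k-1)\psi^2+576\ell^2\zeta^2,\qquad\|g\|^2\le3k\psi^2/2 .$$

The function $N_S$ is 1-Lipschitz and $F_k'\le6\ell$. The second term of $H_S$ is $\ell$-Lipschitz. Hence $\|\nabla\psi\|\le7\ell(\psi+\zeta)$. With $s=\ell^{-3}$ and $n$ large,

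$$s(2\|\nabla\psi\|+\|g\|)^2\le(1+\delta k/2)\psi^2+\zeta^2 .$$

Since $\delta k/2\ge3$ eventually, the left side of (8) is at most

$$577\ell^2\zeta^2\,\mathbf P(y\in U)=p^{-1-2\delta+o(1)}\,\mathbf P(y\in U).\tag{15}$$

*Step 3: the correction.* Let $U'$ be the set where at least three of the $|v_j(y)|$ are at most $t$. Lemma 2, the substitution $x=v(y)/t$ and (*A*1) give

$$\theta\int_{U'}\phi^2\le\int\|\nabla\phi\|^2,\qquad\theta=\frac1{C_0\tau_0t^2p\log p}=p^{-1-o(1)} .$$

By (14), at least three of the $|v_j(y)|$ are at most $t/4$ on $U$. So there is a smooth function $\mathcal V$ with $\theta1_U\le\mathcal V\le\theta1_{U'}$.

We use the Allegretto–Piepenbrink theorem [19, Section C.8] in the following form. If $\mathcal V$ is smooth and bounded, and $\int\mathcal V\phi^2\le\int\|\nabla\phi\|^2$ for all $\phi\in C_c^\infty(\mathbb R^p)$, then $-\Delta u=\mathcal Vu$ has a smooth positive solution on $\mathbb R^p$.

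Let $u$ be such a solution. Since $s\theta=p^{-1-o(1)}$, the bound (15) implies (8) for large $n$. By Lemma 1, the estimator defined by

$$X\hat\beta=y+g+s(1-\psi)^2\nabla\log u$$

is minimax.

*Step 4: the oracle property.* Let $\beta^*\in\Theta(m,t)$ and $S=S^*$. Then $Q_Sy=Q_Sz$, and $\hat\beta=\hat\beta^o$ whenever $H_S=0$. By Chebyshev's inequality, $\mathbf P(\|Q_Sz\|^2>3k/2)\le8/k$.

Let $c_j=\rho_0\operatorname{Var}\{v_j(Q_Sz)\}$. By (*A*1), $c_j\le1$ and $\sum_jc_j\le k$. Since $e^{-a/c}\le ce^{-a}$ for $a\ge1$ and $0<c\le1$,

$$\mathbf P(\|v(Q_Sz)\|_\infty>x_k)\le2\sum_{j:c_j>0}e^{-2\log k/c_j}\le2/k .$$

Finally, $\mathbf P(\|v(P_Sz)\|_\infty>t/4)\le2pe^{-\rho_0t^2/32}\le2p^{-7}$. Outside these three events, $H_S=0$. Hence $\mathbf P(\hat\beta\ne\hat\beta^o)\le10/m+2p^{-7}$.

(b) Let $\hat\beta$ be minimax, possibly randomized, and put $\alpha=\sup_{\Theta(m,t)}\mathbf P(\operatorname{supp}\hat\beta\ne S^*)$.

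*Step 1: $m$ diverges.* This step quantifies the contiguity argument of [12]. Fix $S$ with $|S|=p-m$, and fix $\xi\perp V_S$ with $\|\xi\|^2=2m$. Draw $\mu_S\sim N(0,L^2P_S)$, and let $L\to\infty$ with $n$ fixed.

When $\mu=\mu_S$, the event $X\hat\beta\notin V_S$ has probability at most $\alpha+o(1)$. By the Cauchy–Schwarz inequality, its probability when $\mu=\mu_S+\xi$ is at most $e^m\alpha^{1/2}+o(1)$.

Under the latter prior, the average loss within $V_S$ is at least the Bayes risk $(p-m)L^2/(1+L^2)$. The loss orthogonal to $V_S$ equals $2m$ whenever $X\hat\beta\in V_S$. Minimaxity gives

$$p\ge p-m+2m(1-e^m\alpha^{1/2}).$$

Hence $\alpha\ge e^{-2m}/4$, and $\alpha\to0$ forces $m\to\infty$.

*Step 2: a minimax estimator is close to least squares on average.* Since $t\to\infty$, we need only consider those $n$ for which $m\le\log p$. We may also assume $\alpha\le1/2$.

Put $L=pt/m$, and give $n^{1/2}\beta^*$ the prior $N(0,L^2I)$. The marginal law $\mathbb M$ of $v$ is centered Gaussian with covariance $\Omega=L^2I+\Sigma^{-1}$. The posterior mean $\bar\mu$ of $\mu$ satisfies

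$$I_0:=E_{\mathbb M}\|y-\bar\mu\|^2=\operatorname{tr}(\Sigma^{-1}\Omega^{-1})\le p/(\rho_0L^2),$$

and the Bayes risk is $p-I_0$. Minimaxity therefore implies $E_{\mathbb M}\|X\hat\beta-\bar\mu\|^2\le I_0$, so

$$E_{\mathbb M}\|X\hat\beta-y\|^2\le4I_0\le\frac{4m^2}{\rho_0pt^2}.\tag{16}$$

*Step 3: selection forces a departure from least squares.* For $|S|=p-m$, consider the prior with independent $N(0,L^2)$ entries on $S$ and zeros elsewhere. Its marginal $\mathbb M_S$ has covariance $\Omega_S=L^2I_S+\Sigma^{-1}$, where $I_S$ is the diagonal indicator of $S$. We have

$$\Omega_S\preceq\Omega,\qquad\det\Omega_S\ge L^{2(p-m)}\tau_0^{-m},\qquad\det\Omega\le L^{2p}e^{p/(\rho_0L^2)}\le4L^{2p}$$

for large $n$. Consequently, at every point,

$$\frac{d\mathbb M}{d\mathbb M_S}\ge\Big(\frac{\det\Omega_S}{\det\Omega}\Big)^{1/2}\ge\frac12(\tau_0^{1/2}L)^{-m}.$$

Let $T_S$ be the event that $\operatorname{supp}\hat\beta=S$ and $\|Q_Sy\|^2\ge1/16$. The prior on $S$ gives $\Theta(m,t)$ probability at least $(1-t/L)^p\ge e^{-2m}$. At each such parameter, $T_S$ has probability at least $1/2-\mathbf P(\chi_1^2<1/16)\ge1/4$. Hence

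$$\mathbb M(T_S)\ge\frac18(e^2\tau_0^{1/2}L)^{-m}.$$

The events $T_S$ are disjoint, and there are at least $(p/m)^m$ of them. On each, $\|X\hat\beta-y\|^2\ge1/16$. Comparing with (16), we obtain

$$\frac1{128}(e^2\tau_0^{1/2}t)^{-m}\le\frac{4m^2}{\rho_0pt^2}.$$

Taking logarithms, and using $m\le\log p$ and $t\to\infty$, gives $m\log t\ge(1-o(1))\log p$. □

**Proof of Theorem 3.3.** The fit of $\hat\beta_S^+$ is $y+h_S$, where

$$h_S=2\nabla\log u_S=-\min\Big(1,\frac{3r}{2e_S^2}\Big)Q_Sy,\qquad\|h_S\|^2\le3r/2 .$$

The fit of $\bar\beta$ is $y+h$, where $h=2\nabla\log\sum_Su_S=\sum_S\omega_Sh_S$. The fit of $\hat\beta^A$ is $y+g$, where $g=h+\sum_S\chi_S(h_S-h)$. All these fields are Lipschitz, and at most one $\chi_S$ is positive.

(a) Let $k\ge7r/8$ be the rank of $Q_S$. If $e_S^2<3r/2$, then $\mathcal D(h_S)=e_S^2-2k\le-r/4$. Otherwise, since $r\ge16$,

$$\mathcal D(h_S)=\frac{3r}{2e_S^2}\Big\{\frac{3r}2-2(k-2)\Big\}\le0 .$$

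The identity $\mathcal D(2\nabla\log f)=4\Delta f/f$ gives $\mathcal D(h)=\sum_S\omega_S\mathcal D(h_S)\le0$.

Where $\chi_S>0$, we have $\omega_S>0.99$ and $e_S^2<3r/2$. Hence $\|h_S-h\|\le r^{1/2}/40$ there. Since $\nabla\omega_S=\omega_S(h_S-h)/2$, we also have $\|\nabla\chi_S\|\le5r^{1/2}/2$. By convexity,

$$\mathcal D(g)\le\chi_S\mathcal D(h_S)+(1-\chi_S)\mathcal D(h)+2(h_S-h)'\nabla\chi_S\le-0.99\,r/4+r/8<0 .$$

Elsewhere $\mathcal D(g)=\mathcal D(h)\le0$. Stein's formula proves (a).

(b) Fix $T$ and put $B=\|Q_T\mu\|^2+(|T|+1)\log p$. By (a), we may assume $B\le10^{-4}r$. In particular, $|T|\le r/8$.

The fit is a convex combination of the $y+h_S$ with weights at most $2\omega_S$. Its loss is therefore at most $2\sum_S\omega_SL_S$, where

$$L_S=\|y+h_S-\mu\|^2\le2\|z\|^2+3r .$$

The complement of $\mathcal E=\{\|z\|\le1.1r^{1/2}\}$ has probability at most $e^{-r/200}$, so it contributes $O(1)$ to the risk.

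Call $S$ *regular* if $e_S^2\le3r/2$, and put $K_S=e_S^2+40|S|\log p$. For regular $S$, we have $y+h_S=P_Sy$ and $u_S=e^{-K_S/4}$. On $\mathcal E$ we have $K_T\le5r/4$. So $T$ is regular, and

$$\sum_{S\text{ not regular}}u_S/u_T\le e^{5r/16-3r/8}\sum_Sp^{-10|S|}\le2e^{-r/16}.\tag{17}$$

The models in (17) therefore also contribute $O(1)$.

Let $Z_S$ be the squared norm of the projection of $z$ onto $V_S+\mathbb R\mu$, and put

$$Z=\max_S\{Z_S-8(|S|+1)\log p\}_+ .$$

Since $Ee^{Z_S/4}\le2^{(|S|+1)/2}$, summing over $S$ gives $Ee^{Z/4}\le2$. Thus $EZ\le3$.

For regular $S$,

$$\big|e_S^2-\|z\|^2-L_S\big|=2|z'(P_Sy-\mu)|\le L_S/2+2Z_S .$$

Apply this to $S$ and to $T$. On $\mathcal E$ it gives $K_S-K_T\ge(L_S-Y)/2+24|S|\log p$, where

$$Y=3\|P_Ty-\mu\|^2+4Z_T+(80|T|+32)\log p+4Z .$$

Since $\omega_S\le e^{-(K_S-K_T)/4}$,

$$\sum_{S\text{ regular}}\omega_SL_S\le Y+\sum_Sp^{-6|S|}\sup_{x\ge0}xe^{-x/8}\le Y+6 .$$

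Finally, $EY\le CB$, which proves (b).

(c) For $S\ne S^*$, put $i=|S^*\setminus S|$, $j=|S\setminus S^*|$ and $\Pi=P_{S\cup S^*}$. Then

$$e_S^2-e_{S^*}^2\ge\|Q_S\mu\|^2/2-\|(\Pi-P_S)z\|^2-\|(\Pi-P_{S^*})z\|^2 .$$

Each of the last two terms is chi-square with at most $i+j$ degrees of freedom. It exceeds $8(i+j)\log p$ with probability at most $(\sqrt2p^{-2})^{i+j}$. By a union bound, with probability at least $1-3/p$, every $S\ne S^*$ satisfies

$$K_S-K_{S^*}\ge\|Q_S\mu\|^2/2+(24j-56i)\log p\ge8(i+j)\log p .$$

The last inequality follows from (*A*2) when $|S|\le4q$, and from $j\ge4i$ otherwise.

On $\mathcal E$ we have $e_{S^*}\le1.1r^{1/2}$, and (*A*2) gives $K_{S^*}\le5r/4$. Thus (17) holds with $T=S^*$. On the intersection of the two events,

$$1-\omega_{S^*}\le(1+p^{-2})^p-1+2e^{-r/16}\to0 .$$

For large $r$, this gives $\chi_{S^*}=1$, and hence $\hat\beta^A=\hat\beta^+_{S^*}=\hat\beta^o$. □
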